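# Functions Versus Gradients: A Sharp Square-Root Law for Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that receives random convex functions may use each one in full, or may keep only one subgradient of it. Ryu and Boyd asked whether the first option leads to better algorithms. We determine how much better it can be, for Lipschitz functions on the unit ball of an arbitrary norm on $\mathbf R^n$. Up to logarithms, the answer is a factor $\sqrt n$ in the number of samples.

In every norm, if $\kappa/\varepsilon^2$ entire functions suffice for every accuracy $\varepsilon$, then $O(\sqrt{n\kappa}/\varepsilon^2)$ stochastic gradients suffice. A comparison with factor $O(\sqrt{n\log n})$ also holds at each fixed accuracy. Conversely, we construct a norm in which $O(\log n/\varepsilon^2)$ entire functions suffice, while every randomized method needs $\Omega(\sqrt{n/\log n})$ gradients for constant accuracy, even if the gradients are exact. The geometric mean $\sqrt{n\kappa}$ is sharp, up to logarithms, over the whole range of $\kappa$.

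## 1 Introduction

Consider minimizing $F(x)=\mathbf Ef(x)$ from independent copies $f_1,\ldots,f_k$ of a random convex function $f$. Stochastic gradient descent and mirror descent reduce each $f_i$ to a single subgradient. Empirical risk minimization and stochastic proximal iteration work with $f_i$ itself.

Ryu and Boyd [RB14] asked whether the information that gradient methods discard can be put to use. They showed that stochastic proximal iteration is more stable than stochastic gradient descent and has the same asymptotic rate. That result compares two algorithms. It leaves open the comparison of the two kinds of information: how many samples can the best method that sees functions save over the best method that sees gradients?

In the Euclidean norm the saving is only a constant factor [NY83]. In this paper we find the largest saving over all norms on $\mathbf R^n$. Let $\kappa_{\rm fun}$ and $\kappa_{\rm grad}$ be the best constants in the rate $\sqrt{\kappa/k}$ under the two kinds of access. We prove that, for large $n$,

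$$
\frac{c\sqrt n}{\log^{3/2}n}\ \le\ \sup_{\text{norms on }\mathbf R^n}\ \frac{\kappa_{\rm grad}}{\kappa_{\rm fun}}\ \le\ 72\sqrt n .
$$

The lower bound comes from a norm in which the number of functions needed is logarithmic in $n$ and the number of gradients needed is polynomial in $n$.

Section 2 defines the oracles and algorithms and discusses earlier work. Section 3 introduces two tools. Section 4 limits the advantage of entire functions in every norm, and Section 5 constructs norms that reach this limit. Section 6 lists what remains open.

**Note.** The main text gives statements and outlines. Complete proofs are in the appendices.

## 2 Problem Setup and Algorithms

### 2.1 Notation and Terminology

Let $\|\cdot\|$ be a norm on $\mathbf R^n$, $n\ge2$, with unit ball $K$ and dual norm $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$. We write $\gamma$ for a standard Gaussian vector and $\sigma_1,\sigma_2,\ldots$ for independent uniform signs. The letters $c,C$ denote positive absolute constants that may change from line to line.

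An *instance* is a random function $f(\cdot\,;\omega):\mathbf R^n\to\mathbf R$ that is convex and 1-Lipschitz for $\|\cdot\|$. To avoid questions of measurability, $\omega$ ranges over a finite set of arbitrary size. We write $F=\mathbf Ef$, and $x^\star$ for a minimizer of $F$ on $K$. The *error* of $x\in K$ is $F(x)-F(x^\star)$.

### 2.2 Two Oracle Models

Both oracles draw a fresh function $f_i$ at the $i$th call.

- The *function oracle* returns $f_i$.
- The *gradient oracle* receives a point $x_i\in\mathbf R^n$ and returns $f_i(x_i)$ and the subgradient of $f_i$ at $x_i$ of least Euclidean norm.

The choice of subgradient is immaterial. Our upper bounds hold for any choice, and our lower bounds hold for any oracle whose answer depends only on the germ of $f_i$ at $x_i$.

Algorithms know the norm, may be adaptive and randomized, have unlimited time and memory, and report a point of $K$. Let $e_{\rm fun}(k)$ and $e_{\rm grad}(k)$ be the minimax expected errors after $k$ calls. Clearly $e_{\rm fun}\le e_{\rm grad}$. For either oracle, define

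$$
N(\varepsilon)=\min\{k\ge1: e(k)\le\varepsilon\},\qquad \kappa=\sup_{k\ge1}\,k\,e(k)^2 .
$$

Thus $N(\varepsilon)$ is the sample complexity at one accuracy, and $\kappa$ is the least constant with $e(k)\le\sqrt{\kappa/k}$ for all $k$.

### 2.3 An Algorithm That Uses Functions

For $I\subseteq\{1,\ldots,k\}$, let $x_I$ be the minimizer of $\sum_{i\in I}f_i$ on $K$ of least Euclidean norm. This is the limit of a mini-batch proximal step from the origin as the step size grows. The algorithm reports

$$
\hat x=2^{-k}\sum_{I}x_I. \tag{1}
$$

This is a form of Breiman's bagging [Bre96]. Averaging matters, because a single empirical minimizer can need a number of samples linear in $n$ [Fel16, CLY23].

### 2.4 Two Algorithms That Use Gradients

For $\eta,\rho>0$, define

$$
\Psi(\theta)=\mathbf E\|\theta+\eta\gamma\|_*,\qquad F_\rho(x)=\mathbf EF(x+\rho\gamma).
$$

The gradient $\nabla\Psi$ takes values in $K$. Both algorithms are run in coordinates that depend only on the norm.

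The first starts from $\theta_0=0$, iterates

$$
x_t=\nabla\Psi(\theta_{t-1}),\qquad \theta_t=\theta_{t-1}-g_t,\qquad g_t\in\partial f_t(x_t), \tag{2}
$$

and reports the mean of the $x_t$. This is the perturbed leader method in the form of [ALST14].

The second starts from $\theta_0=x_0=z_0=0$. With $W_t=t(t+1)/2$, it iterates

$$
y_t=\frac{W_{t-1}x_{t-1}+tz_{t-1}}{W_t},\quad
\theta_t=\theta_{t-1}-t\hat g_t,\quad
z_t=\nabla\Psi(\theta_t),\quad
x_t=\frac{W_{t-1}x_{t-1}+tz_t}{W_t}, \tag{3}
$$

and reports $x_T$. Here $\hat g_t$ is the mean of $k$ subgradients queried at independent copies of $y_t+\rho\gamma$. This is Nesterov's accelerated scheme [Nes05] with randomized smoothing, as in [DBW12]. The fact that its gradient errors do not accumulate on a bounded set goes back to d'Aspremont [dAs08].

### 2.5 Earlier Work

Asi and Duchi [AD19] strengthened the stability theory of [RB14] and extended it to approximate models. Woodworth et al. [WWS+18] compared gradient and proximal oracles in the Euclidean norm.

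For general norms, Srebro, Sridharan and Tewari [SST11] showed that mirror descent is nearly optimal in the online problem, where the rate is governed by martingale type. Sridharan [Sri12] proved statistical lower bounds in terms of Rademacher averages, and showed that mirror descent nearly matches them in a broad class of spaces. Theorem 3 below shows that, for general norms, no gradient method comes within polylogarithmic factors of the statistical optimum.

Carmon, Livni and Yehudayoff [CLY23] bounded the sample complexity of empirical minimization in every norm by a Rademacher term plus $\tilde O(n/\varepsilon)$. The separation we study takes place below that additive term. Bullins et al. [BGMM26] study first-order complexity through fat-shattering dimensions.

Rademacher type and martingale type have been known to differ since James's nonreflexive space of type 2 [Jam78]. We know of no earlier determination of the gap between the two oracles as a function of the dimension.

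## 3 Analysis Preliminaries

### 3.1 Measuring Statistical Difficulty

Define

$$
R_k=\max_{\|g_1\|_*,\ldots,\|g_k\|_*\le1}\mathbf E\Big\|\frac1k\sum_{i=1}^k\sigma_ig_i\Big\|_* .
$$

**Lemma 1.** *In every norm, $R_k/6\le e_{\rm fun}(k)\le 2R_{k+1}$. Algorithm (1) satisfies the upper bound.*

This lemma is a tool and is not the contribution of the paper. The lower bound is a standard argument (cf. [Sri12]). The upper bound adapts the leave-one-out analysis of bagging that Montasser [Mon26] and Hanneke and Shaeiri [HS26] gave for robust classification, with a subgradient in place of an adversarial perturbation. It is also close to the stability bounds of Soloff, Barber and Willett [SBW24].

### 3.2 Smoothing on Both Sides

Acceleration needs the curvature of the objective to be controlled by that of a regularizer. A general norm does not come with a suitable regularizer. The next lemma shows that smoothing both the objective and the dual norm produces a compatible pair.

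**Lemma 2.** *Let $F$ be convex and 1-Lipschitz. For arbitrary points $x$ and $\theta$, the matrices $A=\nabla^2F_\rho(x)$ and $B=\nabla^2\Psi(\theta)$ satisfy*

$$
ABA\preceq \frac1{\rho\eta}A .
$$

The constant depends on neither the norm nor the dimension.

## 4 The Advantage Is at Most $\sqrt n$

### 4.1 Comparing Rates

**Theorem 1.** *In every norm on $\mathbf R^n$,*

$$
\kappa_{\rm fun}\le\kappa_{\rm grad}\le12\sqrt{n\,\kappa_{\rm fun}} .
$$

Since $R_1=1$, Lemma 1 gives $\kappa_{\rm fun}\ge1/36$. Hence $\kappa_{\rm grad}\le72\sqrt n\,\kappa_{\rm fun}$.

### 4.2 Comparing at a Single Accuracy

A norm can have a large $\kappa_{\rm fun}$ and still be easy at moderate accuracy. The next theorem covers that case.

**Theorem 2.** *In every norm on $\mathbf R^n$, for all $k,T\ge1$,*

$$
e_{\rm grad}(Tk)\le24\,e_{\rm fun}(k)+\frac{C\sqrt{n\log n}}{T}.
$$

*Algorithm (3) attains this bound in $T$ rounds of $k$ parallel queries. In particular, for $0<\varepsilon<1$,*

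$$
N_{\rm grad}(\varepsilon)\le\frac{C\sqrt{n\log n}}{\varepsilon}\,N_{\rm fun}(\varepsilon/48).
$$

### 4.3 Proof Outline and Remarks

For Theorem 1 we put the dual ball in John's position. A Gaussian vector is then a limit of normalized signed sums of admissible gradients. So $\kappa_{\rm fun}$ controls $\mathbf E\|\gamma\|_*$, which in turn controls the regret of (2).

For Theorem 2 we use coordinates in which $\mathbf E\|\gamma\|\cdot\mathbf E\|\gamma\|_*\le Cn\log n$. By Lemma 2, acceleration takes the square root of this product. By Lemma 1, a batch large enough for the function oracle also estimates $\nabla F_\rho$ accurately in the dual norm.

## 5 The Advantage Can Be $\sqrt n$

### 5.1 The Separation

**Theorem 3.** *Assume that $m$ is an integer with $1\le m\le cn$. Then there is a norm on $\mathbf R^n$ such that:*

- $e_{\rm fun}(k)\le C\sqrt{m\log n/k}$ *for every $k$,*
- $e_{\rm grad}(k)\ge1/100$ *for every $k\le c\sqrt{nm/\log n}$.*

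*For $m=1$, the lower bound holds already for noiseless instances, and even if each call evaluates $n$ points in parallel.*

These norms satisfy $\kappa_{\rm grad}\ge c\sqrt{n\,\kappa_{\rm fun}}/\log n$. So Theorem 1 is sharp up to a logarithm over the whole range of $\kappa_{\rm fun}$. The case $m=1$, together with Section 4, gives the answer announced in the introduction.

**Corollary 1.** *For large $n$ and $0<\varepsilon<1/100$, with suprema over all norms on $\mathbf R^n$,*

$$
\frac{c\sqrt n}{\log^{3/2}n}\le\sup\frac{\kappa_{\rm grad}}{\kappa_{\rm fun}}\le72\sqrt n,
\qquad
\frac{c\,\varepsilon^2\sqrt n}{\log^{3/2}n}\le\sup\frac{N_{\rm grad}(\varepsilon)}{N_{\rm fun}(\varepsilon/48)}\le\frac{C\sqrt{n\log n}}{\varepsilon}.
$$

### 5.2 Proof Outline and Remarks

Take a tree of depth $d\approx\sqrt{n/\log n}$ and attach an independent random unit vector $u_v$ to each node $v$ other than the root. Let $s_w$ be the sum of these vectors along the path to $w$. The unit ball is the convex hull of the Euclidean ball and the points $\pm s_w$. Random convex hulls of this kind go back to Gluskin [Glu81].

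Although there are exponentially many paths, any signed sum of gradients interacts strongly with only polynomially many of them. This gives $R_k\le C\sqrt{\log n/k}$, and Lemma 1 gives the first claim.

For the second claim we hide a path $v_1,\ldots,v_d$ and build a function that reveals one node per query. Nemirovski's construction [Nem94] suggests

$$
\max_t\{-\langle u_{v_t},x\rangle-t\delta\},\qquad \delta\approx1/d .
$$

This fails at our depth. A query in $K$ can have Euclidean length $\sqrt d$, so the pieces fluctuate by $\sqrt{d/n}$, which is far more than $\delta$.

We replace each linear piece by a convex function $\phi_v$, defined by a constrained quadratic maximization. At any query, almost all children $v$ of a node give the same value of $\phi_v$ to within $\delta/3$. Yet $\phi_v$ drops by a constant at the paths through $v$.

The wall function of Bubeck et al. [BJL+19] overcomes the same obstacle for Euclidean parallel optimization, where the hidden vectors are unknown to the algorithm. Here the algorithm knows every $u_v$, because they define the norm. We therefore need concentration for all queries at once. We obtain it by showing that each query is governed by a subtree with at most $n$ nodes.

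## 6 Conclusion and Further Directions

An entire random function can be worth about $\sqrt n$ stochastic gradients. In the two senses of Corollary 1, it is never worth more.

Several questions remain. We have not determined the logarithmic factors, or whether the factor $1/\varepsilon$ in Theorem 2 is needed. The extremal norm is random, and an explicit one would be of interest. Finally, our comparison counts samples and ignores computation. Algorithm (1) stores the functions and uses each many times. We do not know whether one proximal step per function, as in [RB14], can realize the same advantage.

# Appendices

Appendix A states the standard results we use. Appendix B proves the two lemmas of Section 3, Appendix C the upper bounds, and Appendix D the lower bound.

## A Standard results

**John's theorem** [Joh48]. After a linear change of coordinates, $\|g\|_*\le1$ implies $|g|\le1$, and there is a finitely supported random vector $g$ with $\|g\|_*\le1$ and $\mathbf Egg^T=I/n$.

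**The $\ell$-position** (Figiel, Tomczak-Jaegermann and Pisier; see [Pis89, Chapters 2 and 3]). After a linear change of coordinates, $\mathbf E\|\gamma\|\cdot\mathbf E\|\gamma\|_*\le Cn\log n$.

**Gaussian smoothing.** If $\varphi$ is convex and Lipschitz, then $\varphi_\rho(x)=\mathbf E\varphi(x+\rho\gamma)$ is smooth and convex, $\varphi_\rho\ge\varphi$, and

$$
\nabla\varphi_\rho(x)=\mathbf E\nabla\varphi(x+\rho\gamma),\qquad
\nabla^2\varphi_\rho(x)=\rho^{-1}\mathbf E\big[\nabla\varphi(x+\rho\gamma)\gamma^T\big]. \tag{4}
$$

**Concentration on the sphere** [Ver18, Theorem 5.1.4]. If $u$ is uniform on the Euclidean unit sphere of $\mathbf R^n$ and $\varphi$ is $L$-Lipschitz there, then

$$
\mathbf P(|\varphi(u)-\mathbf E\varphi(u)|>t)\le2\exp(-cnt^2/L^2). \tag{5}
$$

**The maximal inequality.** For a finite set $\mathcal A$ of vectors of Euclidean length at most $r$,

$$
\mathbf E\max_{a\in\mathcal A}\Big|\sum_i\sigma_ia_i\Big|\le r\sqrt{2\log(2|\mathcal A|)}. \tag{6}
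$$

## B Auxiliary results

*Proof of Lemma 1.* For the upper bound, fix $N=k+1$ functions and let $I$ be a uniform subset of $\{1,\ldots,N\}$. Put $\sigma_i=1$ if $i\in I$ and $\sigma_i=-1$ otherwise. The point $y_i=\mathbf E[x_I\mid i\notin I]$ is the output of (1) on the functions other than $f_i$. Choose $g_i\in\partial f_i(y_i)$.

Since $\mathbf E[\mathbf 1_{i\notin I}(x_I-y_i)]=0$, we have $\mathbf E[\mathbf 1_{i\in I}(x_I-y_i)]=\mathbf E[\sigma_ix_I]$. Optimality of $x_I$ and convexity now give

$$
\frac12\sum_if_i(x^\star)\ge\mathbf E\sum_{i\in I}f_i(x_I)
\ge\frac12\sum_if_i(y_i)+\mathbf E\Big\langle\sum_i\sigma_ig_i,x_I\Big\rangle
\ge\frac12\sum_if_i(y_i)-NR_N .
$$

Take expectations over the functions. As $f_i$ is independent of $y_i$, we get $\mathbf EF(\hat x)-F(x^\star)\le2R_N$.

For the lower bound, take vectors attaining $R_k$ and list each three times, as $q_1,\ldots,q_{3k}$. Draw hidden signs $\sigma_j$ and let $f(x;j)=\sigma_j\langle q_j,x\rangle$ with $j$ uniform. A sum of three signs has mean absolute value $3/2$, and its sign is independent of its absolute value. So Jensen's inequality gives

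$$
\mathbf E\min_KF=-\frac1{3k}\mathbf E\Big\|\sum_j\sigma_jq_j\Big\|_*\le-\frac{R_k}2 .
$$

Reveal to the learner the set $J$ of sampled indices and their signs. The other signs are independent of its output $\hat x$. Since $|J|\le k$,

$$
\mathbf EF(\hat x)\ge-\frac1{3k}\mathbf E\Big\|\sum_{j\in J}\sigma_jq_j\Big\|_*\ge-\frac{R_k}3 .
$$

The expected error is therefore at least $R_k/6$. □

*Proof of Lemma 2.* Let $\gamma,\gamma'$ be independent. Let $g=\nabla F(x+\rho\gamma)$, and let $p$ be the gradient of $\|\cdot\|_*$ at $\theta+\eta\gamma'$. Then $\|g\|_*\le1$ and $p\in K$, so $|\langle p,g\rangle|\le1$. By (4) and the symmetry of $B$, for Euclidean unit vectors $a,a'$,

$$
|a^TBAa'|=\frac1{\rho\eta}\Big|\mathbf E\big[\langle a,\gamma'\rangle\langle p,g\rangle\langle\gamma,a'\rangle\big]\Big|\le\frac1{\rho\eta}.
$$

The matrix $A^{1/2}BA^{1/2}$ has the same eigenvalues as $BA$, so it is at most $I/(\rho\eta)$. Multiply on both sides by $A^{1/2}$. □

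## C Main results: the upper bounds

Write $\lambda=\mathbf E\|\gamma\|$ and $\lambda_*=\mathbf E\|\gamma\|_*$. Both proofs use

$$
\Psi(0)=\eta\lambda_*,\qquad \Psi(\theta)\ge\|\theta\|_*\ge\langle\theta,x^\star\rangle. \tag{7}
$$

*Proof of Theorem 1.* Use John's coordinates, and let $q_1,q_2,\ldots$ be independent copies of the random vector in John's theorem. The sums $j^{-1/2}\sum_{i\le j}\sigma_iq_i$ converge in distribution to $\gamma/\sqrt n$. By Fatou's lemma and Lemma 1,

$$
\lambda_*\le\sqrt n\,\sup_j\sqrt j\,R_j\le6\sqrt{n\,\kappa_{\rm fun}} .
$$

If $\|g\|_*\le1$, then (4) gives $g^T\nabla^2\Psi(\theta)g\le\eta^{-1}\mathbf E|\langle\gamma,g\rangle|\le\eta^{-1}$ at every $\theta$. So the iterates of (2) satisfy

$$
\Psi(\theta_t)\le\Psi(\theta_{t-1})-\langle g_t,x_t\rangle+\frac1{2\eta}.
$$

Summing and using (7),

$$
\sum_{t=1}^k\langle g_t,x_t-x^\star\rangle\le\eta\lambda_*+\frac k{2\eta}=\sqrt{2\lambda_*k}
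$$

for $\eta=\sqrt{k/(2\lambda_*)}$. The conditional mean of $g_t$ lies in $\partial F(x_t)$, so the mean of the iterates has expected error at most $\sqrt{2\lambda_*/k}$. Hence $\kappa_{\rm grad}\le2\lambda_*\le12\sqrt{n\,\kappa_{\rm fun}}$. □

*Proof of Theorem 2.* Use the $\ell$-position and run (3) with $\rho\eta=2$. Note that $z_0=0=\nabla\Psi(0)$, and that all $x_t,y_t,z_t$ lie in $K$.

Let $\bar g_t=\nabla F_\rho(y_t)$, let $L_t$ be the tangent plane of $F_\rho$ at $y_t$, and put $p=z_t-z_{t-1}$. Then $x_t-y_t=tp/W_t$. Since $t^2\le2W_t$, Taylor's theorem gives a Hessian $A$ of $F_\rho$ with

$$
\begin{aligned}
W_tF_\rho(x_t)&\le W_{t-1}L_t(x_{t-1})+tL_t(z_t)+p^TAp\\
&\le W_{t-1}F_\rho(x_{t-1})+tF_\rho(x^\star)+t\langle\bar g_t,z_t-x^\star\rangle+p^TAp .
\end{aligned} \tag{8}
$$

The convex function $\varphi(\theta)=\Psi(\theta)-\langle z_t,\theta\rangle$ is minimized at $\theta_t$ and has gradient $-p$ at $\theta_{t-1}$. For some Hessian $B$ of $\Psi$, Taylor's theorem and Lemma 2 give

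$$
\varphi(\theta_t)\le\varphi(\theta_{t-1}+2Ap)=\varphi(\theta_{t-1})-2p^TAp+2p^TABAp\le\varphi(\theta_{t-1})-p^TAp .
$$

That is,

$$
p^TAp\le\Psi(\theta_{t-1})-\Psi(\theta_t)-t\langle\hat g_t,z_t\rangle .
$$

Insert this in (8), sum over $t$, and use (7):

$$
W_T\big(F_\rho(x_T)-F_\rho(x^\star)\big)\le\eta\lambda_*+\sum_{t=1}^Tt\,\langle\bar g_t-\hat g_t,z_t-x^\star\rangle .
$$

Given the past, $\hat g_t$ is a mean of $k$ i.i.d. vectors of the dual ball with expectation $\bar g_t$. Symmetrization gives $\mathbf E\|\bar g_t-\hat g_t\|_*\le2R_k$. Also $\|z_t-x^\star\|\le2$ and $F\le F_\rho\le F+\rho\lambda$. Therefore

$$
\mathbf EF(x_T)-F(x^\star)\le4R_k+\rho\lambda+\frac{4\lambda_*}{\rho T^2}=4R_k+\frac{4\sqrt{\lambda\lambda_*}}T
$$

for $\rho=2\sqrt{\lambda_*/\lambda}/T$. Lemma 1 and $\lambda\lambda_*\le Cn\log n$ finish the proof. □

## D Main results: the lower bound

### D.1 The norm

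In Sections D.1 to D.4, $n$ is larger than an absolute constant. Set

$$
d=\big\lfloor c_0\sqrt{n/\log n}\big\rfloor,\qquad b=n^5,\qquad h=6d\log n,\qquad \delta=\frac1{8d},\qquad \Lambda=\frac n{d^2}.
$$

Here $c_0$ is a small absolute constant, chosen last. The constants $c$ in the probability estimates below do not depend on it. We will use

$$
\Lambda\ge c_0^{-2}\log n,\qquad n/d\ge h/(6c_0^2).
$$

Let $V$ be the complete $b$-ary tree of depth $d$, with root $o$. Write $\ell(w)$ for the depth of $w$, and $v\le w$ if $v$ lies on the path from $o$ to $w$. Draw independent uniform unit vectors $u_v$ for $v\ne o$, and put $s_w=\sum_{o<v\le w}u_v$. Let $K$ be the convex hull of the Euclidean unit ball and all $\pm s_w$. Then

$$
\|g\|_*=\max\Big\{|g|,\ \max_w|\langle g,s_w\rangle|\Big\},\qquad \|x\|\le|x|\le d\|x\| .
$$

For $a<w$, the *segment* $(a,w]$ is the set of nodes $v$ with $a<v\le w$. Its *length* is its number of nodes, and its *vector* is $s_w-s_a$. There are at most $e^h$ segments.

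A *rooted subtree* is a nonempty set of nodes closed under taking ancestors. There are at most $(4b)^j$ rooted subtrees with $j$ non-root nodes. A segment $(a,w]$ *exits* a rooted subtree $S$ if $a\in S$ and $(a,w]\cap S=\emptyset$. Every $w\notin S$ is the end of exactly one exiting segment.

Suppose some segments are marked. Start from $S=\{o\}$ and add marked exiting segments, one at a time, as long as one exists. We call the result a *closure*. Its non-root nodes are partitioned into marked segments, and no segment exiting it is marked.

**Lemma 3** (Regularity of the tree). *With probability $1-o(1)$:*

1. *Every segment of length $j$ has a vector $y$ with $|y|\le2\sqrt j$.*
2. *Every rooted subtree $S$ with $j\ge n$ non-root nodes satisfies $\sum_{v\in S\setminus\{o\}}|\langle g,u_v\rangle|\le j|g|/(128d)$ for all $g$.*
3. *For every matrix $Q$ with $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le h$, there do not exist $n^3$ pairwise disjoint segments whose vectors satisfy $y^TQy\ge2$.*

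*Proof.* A uniform unit vector $u$ satisfies $\mathbf Ee^{\langle a,u\rangle}\le e^{|a|^2/(2n)}$, by comparing its moments with Gaussian moments. Let $Y$ be a sum of $j$ independent such vectors, and let $0\preceq Q\preceq I$. Then

$$
\mathbf Ee^{nY^TQY/(4j)}=\mathbf Ee^{\sqrt{n/(2j)}\,\langle Q^{1/2}\gamma,Y\rangle}\le\mathbf Ee^{\gamma^TQ\gamma/4}=\det(I-Q/2)^{-1/2}\le e^{\operatorname{tr}Q/2}.
$$

Consequently

$$
\mathbf P(Y^TQY\ge t)\le\exp\Big(\frac{\operatorname{tr}Q}2-\frac{nt}{4j}\Big). \tag{9}
$$

By (9) with $Q=I$, part 1 fails with probability at most $e^{h-n/2}=o(1)$.

For part 2, it suffices that every signed sum of the $u_v$, $v\in S\setminus\{o\}$, has Euclidean length at most $j/(128d)$. By (9), this fails for some $S$ and some signs with probability at most

$$
\sum_{j\ge n}(8b)^j\exp(n/2-c\Lambda j)=o(1).
$$

For part 3, take a $d^{-2}$-net of the admissible matrices in operator norm, of size at most $(3d^2)^{n^2}$. Since $|y|\le d$, a failure gives a net point $Q'$ and $n^3$ disjoint segments with $y^TQ'y\ge1$. For one segment this has probability at most $\exp(h/2-n/(4d))\le e^{-2h}$. Disjoint segments are independent, so the total probability is at most

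$$
(3d^2)^{n^2}e^{hn^3}e^{-2hn^3}=o(1).\qquad\square
$$

### D.2 Few functions suffice

**Lemma 4** (Type 2). *If part 3 of Lemma 3 holds, then for all $g_1,\ldots,g_k$,*

$$
\mathbf E\Big\|\sum_i\sigma_ig_i\Big\|_*\le C\sqrt{\log n}\,\Big(\sum_i\|g_i\|_*^2\Big)^{1/2}.
$$

*Proof.* Normalize so that $\sum_i\|g_i\|_*^2=1$. Put $Z=\sum_i\sigma_ig_i$ and $M=\sum_ig_ig_i^T$. Then $\operatorname{tr}M\le1$ and $\mathbf E|Z|\le1$. The matrix

$$
Q=hM(I+hM)^{-1}
$$

satisfies $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le h$. Mark the segments with $y^TQy\ge2$, and let $S$ be a closure. By Lemma 3, $|S|\le n^3d$. Since $\sum_i\langle g_i,s_a\rangle^2\le1$ for every node $a$, (6) gives

$$
\mathbf E\max_{a\in S}|\langle Z,s_a\rangle|\le C\sqrt{\log n}.
$$

Let $y$ be the vector of a segment exiting $S$, and write $y=Qy+y'$ with $y'=(I+hM)^{-1}y$. Then

$$
|Qy|^2\le y^TQy\le2,\qquad \sum_i\langle g_i,y'\rangle^2=y^TM(I+hM)^{-2}y\le\frac{y^TQy}h\le\frac2h .
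$$

There are at most $e^h$ such $y$. By (6) again,

$$
\mathbf E\max_y|\langle Z,y\rangle|\le\sqrt2\,\mathbf E|Z|+\sqrt{2/h}\,\sqrt{2\log(2e^h)}\le C .
$$

Every $s_w$ with $w\notin S$ is of the form $s_a+y$, with $a\in S$ and $y$ as above. The claim follows. □

### D.3 Pieces that look alike

For a node $v\ne o$, let $H^v$ be the set of $g$ with $|g|\le4$ and

$$
|\langle g,s_w\rangle|\le\delta\,\ell(w)\quad\text{for }w\not\ge v,\qquad
|\langle g,s_w\rangle+1|\le\tfrac12\quad\text{for }w\ge v .
$$

Define

$$
\phi_v(x)=\max_{g\in H^v}\Big\{\langle g,x\rangle-\tfrac12|g+u_v|^2\Big\},
$$

with $\phi_v\equiv-\infty$ if $H^v$ is empty. Every $g\in H^v$ has $\|g\|_*\le4$. So $\phi_v$, when finite, is convex and 4-Lipschitz for $\|\cdot\|$. In all cases,

$$
\phi_v(x)\le4\|x\|,\qquad \phi_v(s_w)\le-\tfrac12\quad\text{for }w\ge v . \tag{10}
$$

To analyze $\phi_v$, we first replace $u_v$ by an independent vector. For a rooted subtree $S$ and a unit vector $u$, define

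$$
H_S=\{g:|\langle g,s_w\rangle|\le\delta\,\ell(w)\text{ for all }w\in S\},\qquad
\Phi_S(x,u)=\max_{g\in H_S}\Big\{\langle g,x\rangle-\tfrac12|g+u|^2\Big\}.
$$

The unique maximizer $g_S(x,u)$ is the Euclidean projection of $x-u$ onto $H_S$. In particular, it is nonexpansive in $u$.

Call a triple $(x,S,\psi)$ *valid* if, for a fresh uniform unit vector $u$, with probability at least $1-n^{-3}$ the vector $g=g_S(x,u)$ lies in $H_V$ and

$$
|g|\le4,\qquad|\langle g,u\rangle+1|\le\tfrac18,\qquad|\Phi_S(x,u)-\psi|\le\delta/5 . \tag{11}
$$

Validity is a property of the realized vectors $(u_v)$.

**Lemma 5** (A small subtree governs each query). *Assume parts 1 and 2 of Lemma 3. For every $x$ with $\|x\|\le3$, there is a valid triple $(x,S,\psi)$ with $|S|\le n$ and $\psi\in n^{-1}\mathbf Z\cap[-\frac1{10},13]$.*

*Proof.* Write $g=g_V(x,u)$. As $\delta d=1/8$, we have $\|g\|_*\le\max\{|g|,\frac18\}$. The projection inequality gives, for every $g'\in H_V$,

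$$
\langle x-u-g,g'\rangle\le\langle x-u-g,g\rangle\le3\max\{|g|,\tfrac18\}+|g|-|g|^2\le4 . \tag{12}
$$

With $g'=0$, the third expression is nonnegative, so $|g|\le4$. Hence $\Phi_V(x,u)\le12$, and $\Phi_V(x,\cdot)$ is 4-Lipschitz on the sphere.

Let $\bar g=\mathbf E_ug$. Mark a segment of length $j$ and vector $y$ if $|\langle\bar g,y\rangle|>j\delta/4$, and let $S$ be a closure. If $S$ has $j'\ge1$ non-root nodes, then

$$
\sum_{v\in S\setminus\{o\}}|\langle\bar g,u_v\rangle|>\frac{j'}{32d}.
$$

Since $|\bar g|\le4$, part 2 of Lemma 3 forces $j'<n$. Thus $|S|\le n$.

Consider the following four conditions on $u$.

- (a) $|\langle g-\bar g,y\rangle|\le j\delta/4$ for every segment exiting $S$, with length $j$ and vector $y$.
- (b) $64u\in H_V$.
- (c) $|\langle x,u\rangle|\le1/16$.
- (d) $|\Phi_V(x,u)-\mathbf E_u\Phi_V(x,u)|\le\delta/10$.

In (a), $\langle g,y\rangle$ is $2\sqrt j$-Lipschitz in $u$, and at most $nb^j$ exiting segments have length $j$. By (5), condition (a) fails with probability at most $\sum_{j\ge1}2nb^je^{-c\Lambda j}$. The same bound holds for (b), because $|s_w|\le2\sqrt{\ell(w)}$. Conditions (c) and (d) each fail with probability at most $2e^{-c\Lambda}$, where (c) uses $|x|\le3d$. For small $c_0$, all four hold with probability at least $1-n^{-3}$. Assume they do.

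Let $w\notin S$, and let $(a,w]$ be its exiting segment, of length $j$. This segment is unmarked, so (a) gives

$$
|\langle g,s_w\rangle|\le\delta\,\ell(a)+j\delta/2<\delta\,\ell(w).
$$

All constraints outside $S$ are thus inactive. Removing them does not change the maximizer of a strictly concave problem. So $g_S(x,u)=g\in H_V$ and $\Phi_S(x,u)=\Phi_V(x,u)$.

By (b) we may take $g'=\pm64u$ in (12), which gives $|\langle x,u\rangle-1-\langle g,u\rangle|\le1/16$. With (c), this gives $|\langle g,u\rangle+1|\le1/8$.

Finally, let $\psi$ be $\mathbf E_u\Phi_V(x,u)$ rounded up to a multiple of $1/n$. Then (d) gives the last part of (11). Since $-u\in H_V$, we have $\Phi_V(x,u)\ge-\langle u,x\rangle\ge-1/16$. Therefore $\psi\ge-1/16-\delta/10\ge-1/10$. □

The next lemma passes from a fresh vector $u$ to the vectors $u_v$, which themselves appear in the constraints.

**Lemma 6** (Uniform concentration). *With probability $1-o(1)$, the following holds. For every $x$ with $\|x\|\le2$ there is $\psi(x)\ge-1/10$ such that, for every non-leaf node $a$, all but a fraction $n^{-2}$ of the children $v$ of $a$ satisfy*

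$$
|\phi_v(x)-\psi(x)|\le\delta/3 . \tag{13}
$$

*Proof.* Fix a deterministic Euclidean $1/n$-net $\mathcal N$ of the Euclidean ball of radius $2d$, of size $\exp(O(n\log n))$. Consider all choices of

- a point $x\in\mathcal N$,
- a rooted subtree $S$ with $|S|\le n$,
- a number $\psi\in n^{-1}\mathbf Z\cap[-\frac1{10},13]$,
- a non-leaf node $a$.

There are $\exp(O(n\log n))$ choices, and the list does not depend on the random vectors. Fix one choice.

Let $v_1,\ldots,v_r$ be the children of $a$ outside $S$, and let $V_i=\{w:w\ge v_i\}$. Each $V_i$ is disjoint from $S$. Condition on all $u_w$ with $w\notin\bigcup_iV_i$. This fixes $s_a$ and the functions $g(u)=g_S(x,u)$ and $\Phi_S(x,u)$.

Let $D_0$ be the set of unit vectors $u$ for which (11) fails, or for which $g(u)$ violates a constraint of $H_V$ indexed outside $\bigcup_iV_i$. For $i\ge1$, let $D_i$ be the set of $u$ for which $g(u)$ violates a constraint of $H_V$ indexed in $V_i$. Then $D_0$ is fixed, and $D_i$ depends only on the vectors attached to $V_i$. The triple $(x,S,\psi)$ is valid exactly when $D_0\cup\cdots\cup D_r$ has spherical measure at most $n^{-3}$.

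Call $v_i$ *bad* if one of the following holds.

1. $u_{v_i}\in D_0\cup\cdots\cup D_{i-1}$, and this union has measure at most $n^{-3}$.
2. $u_{v_i}\in D_{i+1}\cup\cdots\cup D_r$, and this union has measure at most $n^{-3}$.
3. $|g(u_{v_i})|\le4$, and $|\langle g(u_{v_i}),s_w-s_{v_i}\rangle|>1/4$ for some $w\in V_i$.

If we expose $V_1,\ldots,V_r$ in order, each event of the first kind has conditional probability at most $n^{-3}$ given the past. The same holds for the second kind in the reverse order. The events of the third kind are independent. By conditioning on $u_{v_i}$ and using the exponential moment bound from the proof of Lemma 3, each has probability at most $2e^he^{-n/(512d)}\le n^{-3}$.

So each of the three counts is stochastically dominated by a binomial variable with parameters $b$ and $n^{-3}$, whose mean is $n^2$. By Chernoff's bound, at most $6n^2$ children are bad, except with probability $3e^{-n^2/3}$. By a union bound, with probability $1-o(1)$ this holds for all choices at once, together with Lemma 3.

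Suppose now that the triple is valid and $v_i$ is not bad. Then $u_{v_i}$ lies in no $D_j$ with $j\ne i$. So $g=g(u_{v_i})$ satisfies (11) and every constraint of $H_V$ indexed outside $V_i$. For $w\in V_i$,

$$
|\langle g,s_w\rangle+1|\le|\langle g,s_a\rangle|+|\langle g,u_{v_i}\rangle+1|+|\langle g,s_w-s_{v_i}\rangle|\le\tfrac18+\tfrac18+\tfrac14 .
$$

Hence $g\in H^{v_i}$. Also $H^{v_i}\subseteq H_S$, because $S$ and $V_i$ are disjoint. Since $g$ is the maximizer over the larger set,

$$
\phi_{v_i}(x)=\Phi_S(x,u_{v_i}),\qquad|\phi_{v_i}(x)-\psi|\le\delta/5 .
$$

Finally, let $\|x'\|\le2$, and pick $x\in\mathcal N$ with $|x-x'|\le1/n$. Then $\|x\|\le3$, so Lemma 5 gives a valid triple $(x,S,\psi)$. Set $\psi(x')=\psi$. For every $a$, all but $6n^2+n\le b/n^2$ of its children $v$ satisfy

$$
|\phi_v(x')-\psi|\le\delta/5+4/n\le\delta/3 .\qquad\square
$$

### D.4 Many gradients are needed

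Fix vectors $(u_v)$ for which the conclusions of Lemmas 3 and 6 hold. For a leaf $w$ with path $o=v_0<v_1<\cdots<v_d=w$, and for $1\le t\le d$, define

$$
F_w^t(x)=\frac1{10}\max\Big\{10\|x\|-11,\ \max_{1\le j\le t}\big(\phi_{v_j}(x)-j\delta\big)\Big\},\qquad F_w=F_w^d .
$$

These functions are finite, convex and 1-Lipschitz, and $F_w^t$ depends on $w$ only through $v_t$. Since $s_w\in K$, (10) gives

$$
\min_KF_w\le-1/20 . \tag{14}
$$

**Lemma 7.** *Let $w$ be a uniform leaf. Any randomized algorithm that makes at most $d-1$ rounds of at most $n$ exact queries to $F_w$ has expected error at least $1/50$.*

*Proof.* Fix $1\le t\le d$ and a point $x$, and condition on $v_{t-1}$. We claim that, with probability at least $1-d/n^2$,

$$
F_w=F_w^t\text{ in a neighborhood of }x,\qquad F_w(x)\ge-1/40 . \tag{15}
$$

If $\|x\|>2$, then $10\|x\|-11>4\|x\|$, and (15) follows from (10).

If $\|x\|\le2$, recall that each $v_j$ is a uniform child of $v_{j-1}$. By Lemma 6, all of $v_t,\ldots,v_d$ satisfy (13) with probability at least $1-d/n^2$. In that case the $t$th piece exceeds every later piece at $x$ by at least $\delta/3$, which gives the first part of (15). The second part follows from

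$$
\phi_{v_t}(x)-t\delta\ge-\tfrac1{10}-\tfrac\delta3-\tfrac18\ge-\tfrac14 .
$$

Now fix the random seed of the algorithm, and treat its output as a query in round $d$. Consider the modified run in which round $t$ is answered using $F_w^t$. Its queries in round $t$ are functions of $v_{t-1}$. So (15) holds for all of them with probability at least $1-d^2/n\ge4/5$.

On this event the modified run and the true run coincide, by induction on the round. By (14) and (15), the error is then at least $1/40$. □

### D.5 Proof of Theorem 3

For $m=1$, use the norm above. Lemmas 1 and 4 give the bound on $e_{\rm fun}$. Lemma 7, applied to the noiseless instances $f=F_w$, gives the bound on $e_{\rm grad}$ and the last sentence of the theorem.

For general $m$, carry out the construction in dimension $n_0=\lfloor n/m\rfloor$, and let $d$ be the corresponding depth. Split $\mathbf R^n$ into $m$ blocks carrying this norm and one Euclidean block, possibly empty. Take the maximum of the block norms as the norm on $\mathbf R^n$.

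The dual norm is the sum of the dual block norms. If $\|g_i\|_*\le1$ and $g_i^j$ is the $j$th block of $g_i$, then Lemma 4 and the Cauchy–Schwarz inequality give

$$
\mathbf E\Big\|\sum_{i=1}^k\sigma_ig_i\Big\|_*\le C\sqrt{\log n}\sum_{j=1}^{m+1}\Big(\sum_{i=1}^k\|g_i^j\|_*^2\Big)^{1/2}\le C\sqrt{(m+1)k\log n}.
$$

Lemma 1 now gives the first claim.

For the second, draw independent uniform leaves $w_1,\ldots,w_m$, and let $f(x;\omega)=F_{w_\omega}(x^\omega)$ with $\omega$ uniform on $\{1,\ldots,m\}$. The unit ball is a product, so the error is the mean of the $m$ nonnegative block errors.

Let $k\le md/2$ and fix a block $j$. Condition on the other leaves and on $\omega_1,\ldots,\omega_k$. The algorithm then becomes an algorithm for $F_{w_j}$ that makes $k_j=|\{i:\omega_i=j\}|$ queries. By Markov's inequality, $k_j\le d-1$ with probability at least $1/2$. By Lemma 7, the expected error in block $j$ is at least $1/100$.

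This holds for every $j$. So $e_{\rm grad}(k)\ge1/100$ whenever $k\le md/2$, and $md/2\ge c\sqrt{nm/\log n}$. □
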